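# A Rescaling Algorithm and Exact Statistical Query Thresholds for Noisy Models with Non-monotone Links

Claude

*Autonomous unpublished manuscript*

## Abstract

Rescaling makes the perceptron algorithm polynomial while preserving its tolerance to random label noise. We ask how much noise of other kinds can be tolerated. Suppose that the probability of a binary label is chosen adversarially from an interval of positive length that depends on hidden linear functions of the example. The weights and the distribution of the examples are arbitrary. We treat two classes of such models, with no monotonicity assumption. In the first, there is one hidden function, any finite sequence of intervals, and unknown breakpoints. In the second, there is any fixed number of hidden functions, and the intervals are known and vary continuously, including at infinity.

For each such model and each bounded loss, we give a formula for a threshold. For a fixed model and a fixed $\epsilon>0$, one rescaling algorithm comes within $\epsilon$ of the threshold in polynomial time, and no efficient statistical query algorithm beats it by $\epsilon$. For any finite set of labels, we also determine which step-function links remain efficiently learnable by statistical queries under small perturbations. For two labels, these are exactly the monotone links and the two-valued ones.

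## 1 Introduction

A linear program with noisy constraints is conveniently described as a learning problem. We receive independent examples $(x,y)$ with $x\in\mathbb R^n$ and $y\in\{0,1\}$. Let $p(x)=\Pr(y=1\mid x)$. If $p$ is the indicator of a halfspace, every example is a linear constraint on the weights. A *noise model* relaxes this to

$$p(x)\in I(\sigma(Tx)).\tag{1}$$

Here $T:\mathbb R^n\to\mathbb R^r$ is an unknown affine map, $\sigma(Tx)$ is the *state* of $x$, and each state $\zeta$ has a closed interval $I(\zeta)\subseteq[0,1]$. We assume that the intervals have length at least some $\xi>0$. The points $x$ are rational with at most $b$ bits. Their distribution is otherwise arbitrary, and there is no margin or norm assumption. We consider two classes of models.

- **Slab models.** Here $r=1$, the states are $1,\dots,k$, and $\sigma$ is an unknown nondecreasing map. Thus unknown parallel hyperplanes cut space into slabs, some possibly empty. The intervals $I(1),\dots,I(k)$ are arbitrary.
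- **Link models.** Here $r$ is any constant, the states form the closed unit ball of $\mathbb R^r$, and $\sigma(t)=t/(1+|t|)$. The endpoints of $I(\zeta)$ are continuous on the closed ball. The boundary sphere describes the model at infinity.

A hypothesis $H$ assigns an action to each point, and action $a$ incurs a loss $\ell(a,y)\in[0,1]$. Let $L(\tau)$ be the least expected loss of an action when $\Pr(y=1)=\tau$. We assume that a best action for a given $\tau$ is available. Note that $L$ is 1-Lipschitz. Given a continuous benchmark $\psi(\zeta,p)\in[0,1]$, define

$$\operatorname{cost}(H)=\mathbf E\,\ell(H(x),y)-\mathbf E\,\psi(\sigma(Tx),p(x)).$$

For example, the zero-one loss with $\psi=0$ gives the classification error. The squared loss with $\psi=p(1-p)$ gives $\mathbf E(H-p)^2$.

Several individual models are well understood. Halfspaces with random classification noise can be learned in polynomial time [1, 4], and the rescaled perceptron algorithm of Dunagan and Vempala [12] gives a simple way to do so. Massart noise is the slab model $[0,\eta],[1-\eta,1]$. There, error $\eta+\epsilon$ is achievable [6, 3, 10], and this is optimal for statistical query algorithms [7, 22]. Unrestricted label noise is hard [5]. If $p(x)=u(w\cdot x)$ for an unknown monotone Lipschitz function $u$, called the link, and $w$ and $x$ are bounded, the Isotron algorithm applies [20, 18]. Agnostic versions are known under related assumptions [15]. These results leave open what, in general, makes a noise model tractable.

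In this paper we answer this question for both classes above. Consider a finitely supported law of a pair $(\zeta,p)$ with $p\in I(\zeta)$, and let $\tau=\mathbf E\,p$. We call the law **blind** in the following cases.

- In a slab model: for some $j$ we have $\tau\in I(j)$, and the states of the law are all at least $j$ or all at most $j$.
- In a link model: $\tau\in I(\zeta_0)$ for some $\zeta_0$ on the boundary sphere, or the law uses only one state.

The **threshold** of the model is

$$\Theta=\sup_{\text{blind laws}}\ \big[L(\mathbf E\,p)-\mathbf E\,\psi(\zeta,p)\big].\tag{2}$$

It does not depend on $n$.

Our main result has two halves. For a fixed model, loss, benchmark and $\epsilon>0$, our algorithm reaches cost $\Theta+\epsilon$ in time polynomial in $n$ and $b$ (Theorem 3.7). For slab models, the time is also polynomial in $1/\epsilon$. Conversely, a statistical query algorithm [21] that reaches cost $\Theta-\epsilon$ needs $\exp(\Omega((\log n/\log\log n)^2))$ queries or inverse tolerance, even if it knows the distribution of $x$ (Theorem 4.3). Our algorithm sees the labels only through statistical queries, so the two halves match.

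As an illustration, take three slabs on which $p$ is within $\eta$ of three given values. If the values are $0,\frac12,1$ in that order, then $p$ can be learned to mean squared error $O(\eta)$. If they are $\frac12,1,0$, the threshold is $\frac14$ for every $\eta>0$, and the constant prediction $\frac12$ already achieves this. Theorem 5.1 gives the general criterion, for any finite number of labels: each value must be a vertex of the convex hull of the values from it onward, and also of the values up to it.

The results have limits. The lower bounds concern statistical query algorithms only, and they use the positive length of the intervals. Our hypothesis is not itself a function of $r$ linear forms. For link models, the exponent of the running time depends on $\epsilon$. Discontinuous models with several directions, such as intersections of halfspaces, are not covered.

The algorithm rests on the following idea. We keep a prediction for every point and make a perceptron update whenever its error is correlated with a low-degree polynomial. Such a correlation can be exponentially small, so we rescale before looking for it. When no update remains, the distribution splits into pieces on which a slightly perturbed error is *exactly* orthogonal to all low-degree polynomials. Exact orthogonality is unaffected by the size of the weights. It can therefore be projected to $\mathbb R^r$, where we show that it forces each piece to be nearly a mixture of blind laws. The lower bound shows that every blind law can be hidden in high dimension.

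## 2 The Algorithm

We describe the algorithm for $m$ labels, written as the coordinate vectors of $\mathbb R^m$. Then $p(x)=\mathbf E[y\mid x]$ lies in the simplex $\Delta$. For two labels we will use only the coordinate of label 1. We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean or Frobenius norm.

The algorithm is not told the model or the loss. It receives a degree $D\ge1$ and an accuracy $\alpha\le\frac12$, with $1/\alpha$ an integer. Let $X=X(x)$ be the vector of all $d=\binom{n+D}{D}$ monomials in $x$ of degree at most $D$, with first coordinate 1. Set

$$\lambda=\frac1{4d^2},\qquad \mu=\alpha^{m+1},\qquad \gamma=\frac{\lambda\mu\alpha}{4}.$$

Each iteration has a *rescaling* phase, which uses no labels, and a *perceptron* phase. Updating a predictor on its own level sets is the method of multicalibration [17], with an antecedent in [19]. Using one such predictor for many losses is the idea of omniprediction [16]. The rescaling is Forster's transform [14], in the algorithmic form of [10].

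> **Algorithm.**
>
> **Input:** $D$, $\alpha$, and access to examples.
> **Output:** A predictor $h$ with values in $[0,1]^m$.
>
> 1. Let $g$ be the zero function.
> 2. Partition $[0,1]^m$ into cubes of side $\alpha$. A *bin* is the set of points $x$ for which $g(x)$ lies in a given cube. Let $h(x)$ be a fixed corner of that cube.
> 3. (Rescaling) For each bin, let $q$ be its indicator, and repeat:
>
>    (a) Estimate $\mathbf E\,q$ to within $\mu/4$. If the estimate is below $3\mu/4$, go to the next bin.
>
>    (b) Sample points with probability weighted by $q$. Compute a subspace $V\subseteq\mathbb R^d$ and a map $A:V\to V$ as in Lemma 3.1. Let $\varphi(x)=AX/\|AX\|_1$ if $X\in V$, and $\varphi(x)=0$ otherwise.
>
>    (c) Let $e\in V$ satisfy $e\cdot Av=v_1$ for all $v\in V$. Let $s(x)=e\cdot\varphi(x)/\|e\|$.
>
>    (d) Record $(q,\varphi,s)$, and replace $q$ by $q(1-s)$.
>
> 4. (Perceptron) For each record of this iteration, compute an estimate $\hat M$ of the matrix $M=\mathbf E[q\,(y-g)\varphi^T]$ with $|\hat M-M|\le\gamma/4$. If some record has $|\hat M|\ge\gamma$, choose one such record, replace $g$ by $g+q\hat M\varphi$, truncate each coordinate to $[0,1]$, and return to step 2.
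> 5. Otherwise, output $h$.

Every estimate uses fresh examples.

## 3 Analysis

### 3.1 Ideas

Scaling a point does not change the side of a homogeneous halfspace on which it lies. In our models the value of $Tx$ matters, so the scaling factor needs another interpretation. We treat it as a weight. Since the first coordinate of $X$ is 1, for $X\in V$ we have

$$s(x)=\frac1{\|e\|\,\|AX\|_1}\in(0,1],\qquad s(x)X=\frac{A^{-1}\varphi(x)}{\|e\|}.\tag{3}$$

The second identity also holds for $X\notin V$, where both sides vanish. Thus orthogonality to $\varphi$ under the weight $q$ is orthogonality to all the monomials under the weight $qs$. Moreover, $s$ is a linear function of $\varphi$, so its mean cannot be small after rescaling. Each pass through step 3 therefore accounts for a noticeable fraction of the remaining weight.

Call a law of a triple $(t,p,z)$ **$(D,\rho)$-balanced at $\tau$** if $\|z-(p-\tau)\|\le\rho$ always, and every polynomial $P(t)$ of degree at most $D$ is integrable and satisfies $\mathbf E[zP(t)]=0$. We will show that the output of the algorithm splits the distribution into balanced pieces.

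It then remains to understand balanced laws. On a line, the extreme ones are supported on $D+2$ points at which $z$ alternates in sign. For large enough $D$, one of these points lies in a slab whose interval nearly contains $\tau$. The law can be cut at that point into two nearly blind laws. In a link model, either $\tau$ is allowed at infinity and the law is already nearly blind, or $z$ has a definite sign far out. In the second case balance forces the tails to be light, and polynomials can then localize.

### 3.2 Proofs

We first recall the rescaling step.

**Lemma 3.1 (Diakonikolas–Kane–Tzamos [10])** *Given $O(d^4+d^2\log(1/\delta))$ independent copies of a nonzero rational random vector $X\in\mathbb R^d$, one can compute in polynomial time a subspace $V\neq0$ and an invertible linear map $A:V\to V$ with the following property. With probability at least $1-\delta$, the vector $\varphi$ of step 3(b) satisfies $\mathbf E(v\cdot\varphi)^2\ge\lambda|v|^2$ for all $v\in V$.*

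**Proof.** Theorem 1.4 of [10] takes a finite set $S$ of nonzero integer vectors. In polynomial time it returns a subspace $V$ containing at least a $\dim V/d$ fraction of $S$, together with a map $A$. The unit vectors along $AX$, for $X\in S\cap V$, have second moment matrix within a prescribed spectral error of $I_V/\dim V$. We apply this with error $1/(2d)$, after multiplying the samples by positive scalars to make them distinct and integral.

For each unit $v\in V$, the sample average of $\mathbf 1_V(X)(v\cdot AX)^2/|AX|^2$ is then at least $1/(2d)$. A superlevel set of such a function is a subspace intersected with the solution set of a quadratic inequality. These sets have VC dimension $O(d^2)$. By uniform convergence, the true expectation is at least $1/(4d)$ for all $v$. Finally, $\|AX\|_1^2\le d|AX|^2$. $\square$

In the next lemma we assume that all estimates and all applications of Lemma 3.1 succeed.

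**Lemma 3.2** *In each iteration, a bin produces at most $1+\lambda^{-1}\ln(2/\mu)$ records. The algorithm makes at most $2/\gamma^2$ updates.*

**Proof.** Since $0\le s\le1$ and $|e|\ge\|e\|$, Lemma 3.1 gives

$$\mathbf E[qs]\ge\mathbf E[qs^2]\ge\lambda\,\mathbf E\,q.$$

So step 3(d) multiplies $\mathbf E\,q$ by at most $1-\lambda$. Every record has $\mathbf E\,q\ge\mu/2$, which proves the first claim.

For the second, consider $\mathbf E|p-g|^2$, which starts at no more than 1. Truncation does not increase it. Since $|q\varphi|\le1$, an update decreases it by at least

$$2\langle\hat M,M\rangle-|\hat M|^2\ \ge\ |\hat M|^2-\frac\gamma2|\hat M|\ \ge\ \frac{\gamma^2}2.\qquad\square$$

The following theorem holds for every distribution of labeled examples with $b$-bit points.

**Theorem 3.3** *With probability at least $1-\delta$, the algorithm stops after using $\mathrm{poly}(d,\alpha^{-m},\log(1/\delta))$ examples, in time polynomial in these parameters and $b$, and there are weight functions $\omega_i(x)\ge0$ such that:*

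*(a) $\sum_i\omega_i\le1$ and $\mathbf E\sum_i\omega_i\ge1-\alpha$.*

*(b) The output $h$ equals a constant $\tau_i$ on the support of $\omega_i$.*

*(c) There is a function $z_i(x)$ such that, when $x$ is drawn with probability weighted by $\omega_i$, the law of $(Tx,p(x),z_i(x))$ is $(D,2\alpha)$-balanced at $\tau_i$ for every affine map $T$.*

**Proof.** Lemma 3.2 bounds the number of random steps. Each can be made to fail with probability at most $\delta$ divided by this number. Step 3(b) uses rejection sampling, with acceptance probability at least $\mu/2$. Bit lengths are discussed in Section 5.

For each record of the last iteration, let $\omega=qs$. Within a bin, these weights and the final $q$ add up to the indicator of the bin. The final $q$ has mean at most $\mu$, and there are $\alpha^{-m}$ bins. This gives (a) and (b).

Fix a record, and let $\Sigma=\mathbf E[q\varphi\varphi^T]$. On $V$, all its eigenvalues are at least $\lambda\mu/2$. Since no update was made, $|M|\le2\gamma$. Define

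$$z=p-g-M\Sigma^{-1}\varphi.$$

The last term has length at most $4\gamma/(\lambda\mu)=\alpha$, and $\|g-\tau\|\le\alpha$ on the bin. Hence $\|z-(p-\tau)\|\le2\alpha$ there. Also $\mathbf E[qz\varphi^T]=M-M=0$. By (3), $\omega X$ is bounded and $\mathbf E[\omega zX^T]=0$. A polynomial of degree at most $D$ in $Tx$ is a linear function of $X$, so (c) follows. $\square$

We will often use Carathéodory's theorem in the following form. A law can be replaced by a finitely supported one, with atoms in any given set of full measure, without changing the means of finitely many integrable functions.

We now come to the main lemma for slabs.

**Lemma 3.4** *Consider a finitely supported law whose atoms carry real numbers $t$ and $z$, with $\mathbf E[zt^i]=0$ for $0\le i\le D$. Let a nondecreasing map $\sigma$ assign each $t$ to a slab. Suppose that some slabs are designated neutral, and that every other slab has a sign which $z$ takes strictly on all its atoms. Suppose that these signs, in order, change at most $D$ times.*

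*Then the law is a mixture of laws on the same atoms, each of which has $\mathbf E\,z=0$ and, for some neutral $j$, uses only slabs $\ge j$ or only slabs $\le j$. In particular, a neutral slab exists.*

**Proof.** The probability vectors on the given atoms that satisfy the $D+1$ equations form a polytope. It suffices to treat a vertex, which has at most $D+2$ atoms. Let $c(t)$ be the sum of probability times $z$ over its atoms at $t$.

If every $c(t)$ is zero, condition on $t$. Each conditional law has $\mathbf E\,z=0$ and lies in one slab, which must be neutral.

Otherwise, since Vandermonde matrices are invertible, $c$ is nonzero at $D+2$ distinct points $t_0<\dots<t_{D+1}$. Each of them carries one atom. Write $c_i=c(t_i)$ and $S_i=c_0+\dots+c_i$, so that $S_{-1}=S_{D+1}=0$. Let $S(t)=S_i$ on $[t_i,t_{i+1})$ for $0\le i\le D$. For every polynomial $P$ of degree at most $D$,

$$\int_{t_0}^{t_{D+1}}S(t)P'(t)\,dt=-\sum_ic_iP(t_i)=0.$$

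The function $S$ is not identically zero. If it changed sign fewer than $D$ times, we could choose $P'$ to match its sign, a contradiction. Hence $S_0,\dots,S_D$ are nonzero and alternate in sign.

It follows that the numbers $c_i=S_i-S_{i-1}$ alternate as well, with $D+1$ sign changes. So some atom $i$ lies in a neutral slab $j$. Since $S_{i-1}S_i\le0$, there is a $\theta\in[0,1]$ with $S_{i-1}+\theta c_i=0$. Form one part from the atoms before $i$ and a $\theta$ fraction of atom $i$. Form the other part from the rest. Both have $\mathbf E\,z=0$. The first uses only slabs $\le j$ and the second only slabs $\ge j$. $\square$

For the rest of this section there are two labels. We need a simple repair step. Suppose that the mean of $p$ under some law is within $\beta$ of an interval $I(\zeta_0)$. Mix in an atom at state $\zeta_0$ and the midpoint of $I(\zeta_0)$, with weight $\min(1,2\beta/\xi)$. The new mean lies in $I(\zeta_0)$, and the bracket in (2) changes by at most twice the weight. So if the repaired law is blind, the original law satisfies

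$$L(\mathbf E\,p)-\mathbf E\,\psi\le\Theta+4\beta/\xi.\tag{4}$$

For a slab model and a level $\tau$, delete the intervals containing $\tau$, and mark the others as above or below $\tau$. The *crossing number* of the model is the largest number of changes in this sequence, over all $\tau$. It is at most $k-1$.

**Lemma 3.5** *Let $D\ge1$ be at least the crossing number of a slab model. If a law with $p\in I(\sigma(t))$ is $(D,\rho)$-balanced at $\tau\in[0,1]$, then $L(\tau)-\mathbf E\,\psi\le\Theta+9\rho/\xi$.*

**Proof.** We may assume that the law is finitely supported. Call slab $j$ neutral if $I(j)$ is within $\rho$ of $\tau$. On every other slab, the sign of $z$ is determined by the side of $\tau$ on which the interval lies. So Lemma 3.4 applies.

In each resulting part, $\mathbf E\,p$ is within $\rho$ of $\tau$, and hence within $2\rho$ of the interval of its neutral slab. Repairing the part at that slab makes it blind. By (4), the part satisfies $L(\tau)-\mathbf E\,\psi\le\rho+\Theta+8\rho/\xi$. Now average over the parts. $\square$

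**Lemma 3.6** *For every link model, benchmark and $\epsilon\in(0,1)$, there are $D$ and $\rho>0$ with the following property. If a law with $p\in I(\sigma(t))$ is $(D,\rho)$-balanced at $\tau\in[0,1]$, then $L(\tau)-\mathbf E\,\psi\le\Theta+\epsilon$.*

**Proof.** Let $\beta=\epsilon\xi/9$ and $\rho=\beta/4$. Note that $|z|\le2$. There are two cases.

*Case 1: $\tau$ is within $\beta$ of $I(\zeta_0)$ for some $\zeta_0$ on the sphere.* Since $\mathbf E\,z=0$, the mean of $p$ is within $2\beta$ of $I(\zeta_0)$. Passing to finite support and applying (4) gives the bound $\rho+\Theta+8\beta/\xi\le\Theta+\epsilon$.

*Case 2: there is no such $\zeta_0$.* Choose $R$ so that, for $|t|\ge R$, the endpoints of $I(\sigma(t))$ are within $\beta/2$ of those of $I(t/|t|)$. For such $t$, the interval is more than $\beta/2$ away from $\tau$, so $|z|\ge\beta/4$. By continuity, the sign of $z$ is constant on each connected component of $\{|t|\ge R\}$.

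We can therefore choose $N\in\{D-1,D\}$ and a polynomial $P$ with $|P(t)|=|t|^N$ that has the sign of $z$ on this set. We use $\pm|t|^N$ with $N$ even, unless $r=1$ and the two signs differ, when we use $\pm t^N$ with $N$ odd. From $\mathbf E[zP]=0$ we get

$$\frac\beta4\,\mathbf E\big[|t|^N;\,|t|\ge R\big]\le2R^N.$$

Let $B$ be the closed ball of radius $2R$. For $0\le i\le N$, it follows that

$$\mathbf E\big[|t/R|^i;\,t\notin B\big]\le2^{\,i-N}\cdot8/\beta.\tag{5}$$

Take a continuous partition of unity $f_1,\dots,f_J$ on $B$, and a point $t_j$ in the support of each $f_j$. Make the supports so small that moving $t$ to $t_j$, and $p$ to the nearest point of $I(\sigma(t_j))$, changes $p$ and $\psi$ by at most $\beta$. Let $P_j$ be a polynomial within $\beta/J$ of $f_j$ on $B$. These choices do not depend on $D$, $\tau$ or the law.

By (5), we can fix $D\ge\max_j\deg P_j$ so large that

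$$\Pr(t\notin B)\le\beta\quad\text{and}\quad\sum_j\mathbf E\big[|P_j|;\,t\notin B\big]\le\beta.$$

Since $\mathbf E[zP_j]=0$, this gives $\sum_j\big|\mathbf E[zf_j;\,t\in B]\big|\le4\beta$.

Let part $j$ be the law weighted by $f_j$ on $B$. Let $\pi_j$ be its mass and $\bar p_j$ its mean of $p$. Then $\sum_j\pi_j|\bar p_j-\tau|\le4\beta+\rho$. Moving part $j$ to $t_j$ and passing to finite support gives a blind law. So part $j$ satisfies $L(\bar p_j)-\mathbf E\,\psi\le\Theta+2\beta$. The mass outside $B$ adds at most $2\beta$, because $\Theta\ge-1$. Altogether,

$$L(\tau)-\mathbf E\,\psi\le\Theta+2\beta+(4\beta+\rho)+2\beta\le\Theta+\epsilon.\qquad\square$$

We can now bound the cost. Let $H(x)$ be a best action when the probability of label 1 is $h(x)$.

**Theorem 3.7** *Fix a slab or link model with intervals of length at least $\xi>0$, a loss, a benchmark and $\epsilon\in(0,1)$. There are $D$ and $\alpha$, independent of $n$, such that on every distribution obeying the model, $\operatorname{cost}(H)\le\Theta+\epsilon$ with probability at least $1-\delta$. The time is polynomial in $(n+1)^D$, $1/\alpha$, $b$ and $\log(1/\delta)$. For a slab model, $D$ can be the larger of 1 and the crossing number, and $1/\alpha=\lceil22/(\xi\epsilon)\rceil$.*

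**Proof.** Consider a piece of Theorem 3.3, at level $\tau$. Its mean of $p$ is within $2\alpha$ of $\tau$, so the loss of $H$ on it is at most $L(\tau)+2\alpha$.

In a slab model, Lemma 3.5 bounds the cost on the piece by $\Theta+20\alpha/\xi$. The weight left out of the pieces is at most $\alpha$ and adds at most $2\alpha$. The total is at most $\Theta+22\alpha/\xi$.

In a link model, take $D$ and $\rho$ from Lemma 3.6 for $\epsilon/2$, and let $\alpha\le\min(\rho/2,\epsilon/8)$. The total is at most $\Theta+\epsilon/2+4\alpha$. $\square$

## 4 The Lower Bound

A *statistical query* of tolerance $\theta$ asks for $\mathbf E\,\chi(x,y)$, where $|\chi|\le1$, and receives any answer within $\theta$ of it. We also give the algorithm the distribution of $x$.

The outline follows earlier work. We hide a direction in Gaussian space by matching moments [9], and we linearize a polynomial of much lower degree by listing monomials [7, 22]. That a class with average labels can conceal other classes was shown in [11] for a three-class problem. Duality was used to match moments in [8], and weighted Markov inequalities were used for learning lower bounds in [2]. What we need is a construction that realizes an arbitrary blind law without leaving the model.

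We again allow $m$ labels. Let each $t\in\mathbb R^r$ have a set $I_t\subseteq\Delta$. Consider a law with atoms $(t_i,p_i)$, probabilities $\pi_i>0$, and mean $\tau=\sum_i\pi_ip_i$. Assume that, for some $\nu\in(0,1)$ and some unit vector $v$:

1. $p_i\in I_t$ whenever $|t-t_i|\le\nu$.
2. For every $t$ in the cone $\mathcal C=\{t:|t|\ge1/\nu,\ |t/|t|-v|\le\nu\}$, the set $I_t$ contains all vectors $p$ with coordinate sum 1 and $\|p-\tau\|\le\nu$.
3. There is a selection $p_*(t)\in I_t$ that is constant on each cell of a finite semialgebraic partition of $\mathbb R^r$.

These conditions remain true when $\nu$ is decreased. Constants below may depend on all these data and on $\epsilon$.

**Lemma 4.1** *Under conditions 1–3, for every $\epsilon>0$ and all large $K$, there are a polynomial map $Q:\mathbb R\to\mathbb R^r$ of degree $O(\sqrt K)$ and a step function $u:\mathbb R\to\Delta$ with $O(K)$ jumps such that $u(s)\in I_{Q(s)}$ for all $s$ and, for a standard Gaussian $s$:*

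*(a) $\mathbf E[(u(s)-\tau)P(s)]=0$ for every polynomial $P$ of degree at most $K$.*

*(b) There are disjoint events of probabilities at least $(1-\epsilon/2)\pi_i$, each a union of $O(\sqrt K)$ intervals, on which $u(s)=p_i$ and $|Q(s)-t_i|\le\nu$.*

The proof is in the appendix.

**Lemma 4.2** *Under conditions 1–3, for every $\epsilon>0$ there is a $c>0$ such that, for all large $n$, there is a family of distributions with the following properties.*

*(a) They share one distribution of $x$, whose coordinates have $\mathrm{polylog}(n)$ bits.*

*(b) Each has an affine map $T$ with $p(x)\in I_{Tx}$. It also has disjoint events of probabilities at least $(1-\epsilon)\pi_i$ on which $p(x)=p_i$ and $|Tx-t_i|\le\nu$.*

*(c) Let $W=\exp(c(\ln n/\ln\ln n)^2)$. For every loss with values in $[0,1]$, every algorithm making at most $W$ queries of tolerance $1/W$ has expected loss at least $L(\tau)-\epsilon$ with probability at least $1/2$, for some member of the family and some valid answers.*

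**Proof.** Let $Z$ be a standard Gaussian vector in $\mathbb R^K$. Obtain $\tilde Z$ by truncating each coordinate to $[-K,K]$ and rounding it to a multiple of $2^{-K}$. Let $x$ list the monomials in $\tilde Z$ of degree at most $\deg Q$, padded with zeros. There are $\exp(O(\sqrt K\ln K))$ such monomials. So we can take $K=\lfloor c'(\ln n/\ln\ln n)^2\rfloor$ for a small constant $c'$.

Choose $N=\lfloor e^{K/20}\rfloor$ unit vectors $w$ with pairwise inner products at most $1/2$ in absolute value. Random sign vectors have this property with positive probability, by Hoeffding's inequality. For each $w$, let

$$p(x)=u(w\cdot\tilde Z),\qquad Tx=Q(w\cdot\tilde Z).$$

The map $T$ is affine in $x$. Except with probability $e^{-K/2}$, none of the $O(K)$ jumps and interval endpoints of Lemma 4.1 lies between $w\cdot Z$ and $w\cdot\tilde Z$. This proves (a) and (b).

For a label $l$, let $F_{w,l}(Z)=u_l(w\cdot Z)-\tau_l$. The Hermite coefficients $a_j$ of $u_l-\tau_l$ vanish for $j\le K$, and $\sum_ja_j^2\le1$. So for $w\ne w'$,

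$$\big|\mathbf E[F_{w,l}F_{w',l}]\big|=\Big|\sum_{j>K}a_j^2(w\cdot w')^j\Big|\le2^{-K}.$$

The Gram matrix of the functions $F_{w,l}$ thus has norm at most $1+N2^{-K}\le2$. Hence $\sum_w(\mathbf E[fF_{w,l}])^2\le2$ whenever $|f|\le1$.

In the *null* distribution, $y$ is independent of $x$ and has mean $\tau$. The value of a query $\chi$ under $w$ differs from its null value by $\sum_l\mathbf E[\chi(x,l)F_{w,l}]$, up to a rounding error of $2e^{-K/2}$. Let $\theta=e^{-K/100}$. The difference exceeds $2\theta$ for at most $2m^2/\theta^2$ vectors $w$.

Choose $c$ so that $W\le1/(2\theta)$. Fix the random choices of the algorithm, and answer every query with its null value. Count the loss of its output as one more query. For all but $2m^2(W+1)/\theta^2=o(N)$ vectors $w$, the answers are valid and the loss is within $2\theta$ of its null value. The null loss is at least $L(\tau)$. Averaging over $w$ and the random choices proves (c). $\square$

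**Theorem 4.3** *Fix a slab or link model with intervals of length at least $\xi>0$, a loss, a benchmark and $\epsilon>0$. There is a $c>0$ such that the following holds for all large $n$, with $W=\exp(c(\ln n/\ln\ln n)^2)$. Every algorithm that knows the distribution of $x$ and makes at most $W$ queries of tolerance $1/W$ has cost at least $\Theta-\epsilon$ with probability at least $1/2$, for some distribution obeying the model and some valid answers.*

**Proof.** Take a blind law whose value in (2) is at least $\Theta-\epsilon/4$. Its mean lies in $I(\zeta_0)$, where $\zeta_0$ is the slab $j$, the boundary point, or the single state that makes it blind. Mixing in a small atom at $\zeta_0$ and the midpoint of $I(\zeta_0)$ puts the mean in the interior of that interval. We now check conditions 1–3.

*Slab models.* Suppose that all states are at least $j$; the other case is symmetric. Let $\sigma(t)$ be the integer in $[j,k]$ nearest to $t$, and let $I_t=I(\sigma(t))$. Take each $t_i$ to be the state of atom $i$, and take $v=-1$. The conditions hold for small $\nu$.

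*Link models, with $\zeta_0$ on the sphere.* Move each atom slightly, so that its state is in the open ball and its value of $p$ is interior to its interval. Let $I_t=I(\sigma(t))$ and $v=\zeta_0$. Conditions 1 and 2 hold by continuity. For condition 3, cut the closed ball by a fine grid. In each cell, use the midpoint of one of its intervals.

*Link models, with a single state $\sigma(t_*)$.* Use the constant family $I_t=I(\sigma(t_*))$, for which the conditions are immediate. Afterwards, replace $T$ by the constant map $t_*$.

In each case we make the changes so small that the value of the law stays above $\Theta-\epsilon/2$. Apply Lemma 4.2 with sufficiently small accuracy and $\nu$. By part (b) and the continuity of $\psi$, the benchmark term exceeds that of the law by at most $\epsilon/4$. By part (c), the loss is at least $L(\tau)-\epsilon/4$. $\square$

## 5 Standard Models and Polynomiality

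We now apply the results to perturbed link functions, and then discuss bit complexity.

A *step link* is a sequence $p_1,\dots,p_k\in\Delta$, for any number $m$ of labels. A distribution follows it *up to $\eta$* if $\|p(x)-p_{\sigma(w\cdot x)}\|\le\eta$ for some $w$ and some nondecreasing $\sigma$. Call the link *exposed* if each $p_j$ is a vertex of both $\operatorname{conv}\{p_i:i\ge j\}$ and $\operatorname{conv}\{p_i:i\le j\}$.

**Theorem 5.1** *Fix a step link.*

*(a) If it is exposed, there is a constant $C$ such that, on every distribution following it up to $\eta$, the algorithm with $D=k$ gives $\mathbf E\|h-p\|\le C(\eta+\alpha)$ with probability at least $1-\delta$.*

*(b) If it is not exposed, there is a constant $c_0>0$ such that, for every fixed $\eta>0$, achieving $\mathbf E\|h-p\|\le c_0$ on all such distributions needs $\exp(\Omega((\log n/\log\log n)^2))$ statistical queries or inverse tolerance.*

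**Proof.** (a) Consider a piece of Theorem 3.3 at level $\tau$. Pass to finite support, preserving balance and the probabilities of the slabs. With $\rho=2\alpha+\eta$, we have $\|z-(p_i-\tau)\|\le\rho$ on slab $i$. Constants below depend only on the link. We may assume that $\rho$ is small.

There is a vector $v$ with $\|v\|_1=1$ and $|v\cdot(p_i-\tau)|\ge c_1\|p_i-\tau\|$ for all $i$, where $c_1>0$ depends only on $k$ and $m$. A random direction works with positive probability. If every $p_i$ were farther than $\rho/c_1$ from $\tau$, then $v\cdot z$ would have a strict sign on every slab. This contradicts Lemma 3.4. So $\|p_j-\tau\|=O(\rho)$ for some $j$.

Call a slab neutral if its value is $p_j$. Let $j_1$ and $j_2$ be the first and last neutral slabs. Since the link is exposed, we can choose a new $v$ with $\|v\|_1=1$ such that $v\cdot(p_i-p_j)$ is nonzero for all non-neutral $i$, and positive for those with $i>j_1$. Then $v\cdot z$ is $O(\rho)$ in absolute value on neutral slabs. On each of the others it has a fixed sign and is bounded away from zero.

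Apply Lemma 3.4 to $v\cdot z$. A part that meets a slab beyond $j_2$ uses only slabs $\ge j_1$. Its mean of $v\cdot z$ is zero, so its non-neutral slabs have probability $O(\rho)$. Hence the slabs beyond $j_2$ have probability $O(\rho)$ in the whole piece. By symmetry, so do the slabs before $j_1$. The equation $\mathbf E[v\cdot z]=0$ now gives the same bound for the remaining non-neutral slabs. Thus $\mathbf E\|p-\tau\|=O(\rho)$ on the piece, and (a) follows.

(b) Suppose that $p_j$ is not a vertex of $\operatorname{conv}\{p_i:i\ge j\}$; the other case is symmetric. Then $p_j$ is the mean of a law on later values, with variance $c_2>0$. Let $I(i)$ be the set of points of $\Delta$ within $\eta$ of $p_i$. Mixing in a small atom in slab $j$ moves the mean $\tau$ into the relative interior of $I(j)$. Conditions 1–3 then hold as in the slab case of Theorem 4.3.

Apply Lemma 4.2 with the loss $|a-y|^2/m$ for $a\in[0,1]^m$. The expected loss of $h$ is $(\mathbf E|h-p|^2+1-\mathbf E|p|^2)/m$, and $L(\tau)=(1-|\tau|^2)/m$. With small enough accuracy, we obtain $\mathbf E|h-p|^2\ge c_2/2$. Since $|h-p|^2\le m\|h-p\|$, we can take $c_0=c_2/(3m)$. $\square$

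For two labels, the exposed links are exactly those that are monotone or take at most two values. These are clearly exposed. Conversely, suppose that an exposed link takes a value strictly between its minimum and its maximum. Every occurrence of such a value has all smaller values on one side and all larger values on the other. This forces the link to be monotone.

We give three more examples with two labels. The last two concern the mean squared error $\mathbf E(H-p)^2$, for which $\Theta$ is the supremum of the variance of $p$ over blind laws.

*Massart noise.* For the intervals $[0,\eta]$ and $[1-\eta,1]$ with $0<\eta\le\frac12$, a blind law has its mean in one of them. The threshold for classification error is $\eta$. This recovers [6, 22].

*An unknown monotone link.* Suppose that $|p(x)-u(w\cdot x)|\le\eta\le\frac14$ for a nondecreasing $u:\mathbb R\to[0,1]$. For every $k$, this obeys the slab model $I(j)=[\frac{j-1}k-\eta,\frac jk+\eta]\cap[0,1]$, whose crossing number is at most 1. A law on $[a,1]$ with mean $\tau$ has variance at most $(\tau-a)(1-\tau)$. It follows that $\Theta\le2\eta(1-2\eta)+1/k$. So error $2\eta(1-2\eta)+\epsilon$ is reached in time polynomial in $n$, $b$ and $1/\epsilon$. For $\eta>0$ this is optimal for statistical queries, since the class contains Massart noise of rate $2\eta$.

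*A known link.* Let $u:\mathbb R^r\to[0,1]$ extend continuously to the sphere at infinity, and suppose that $|p(x)-u(Tx)|\le\eta$, where $0<\eta\le\frac12$. If every value of $u$ at infinity is its minimum or its maximum, the same variance bound gives $\Theta\le2\eta$. If some value $\tau$ at infinity lies strictly between them, then $\Theta\ge(\tau-\min u)(\max u-\tau)$ for every $\eta$. So for a known link, tractability depends on the values at infinity, and monotonicity is not needed. For the logistic link the threshold is exactly $\eta(1-\eta)$.

It remains to discuss bit complexity. All the arithmetic outside the routine of [10] is rational, which is why we normalized by the $\ell_1$ norm. Each pair $(V,A)$ is computed from sampled points alone, so its length is polynomial in $d$, $b$ and the sample size. The estimates $\hat M$ can be rounded to $O(\log(md/\gamma))$ bits per entry. Each $q(x)$ is a product of polynomially many numbers of polynomial length, and it depends on earlier iterations only through membership in a bin. Hence an update increases the length of $g(x)$ by only a polynomial amount. The predictor is evaluated at a new point by replaying the updates. The number of examples does not depend on $b$.

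Finally, labels are used only in step 4. There, each entry of $M$ is a statistical query of tolerance $\gamma/(4\sqrt{md})$. The algorithm therefore belongs to the class covered by Theorem 4.3.

## 6 Appendix

We prove Lemma 4.1. Let $\phi$ be the standard Gaussian density. We use three classical facts.

- *Jackson's theorem* [23]. A function on $[-1,1]$ with Lipschitz constant $a$ is uniformly within $O(a/j)$ of a polynomial of degree $j$.
- *Chebyshev's growth bound* [23]. A polynomial of degree $j$ that is bounded by 1 on $[-1,1]$ is bounded by $(2|s|)^j$ for $|s|\ge1$.
- *Freud's inequality* [13, Theorem 1]. There is an absolute constant $C_0$ such that $\int|P'|\phi\le C_0\sqrt K\int|P|\phi$ for all polynomials $P$ of degree at most $K$.

**The pattern.** Let $\beta=\epsilon/8$, where we may assume $\epsilon<1$. Choose $U$ so that $[-U,U]$ has Gaussian measure at least $1-\beta$. Let $\kappa\le\beta\min_i\pi_i$ be a small constant, to be fixed below. Divide $[-U,U]$ into $\lceil\sqrt K/\kappa\rceil$ periods of equal length $\Lambda\le2U\kappa/\sqrt K$. Divide each period into one part of length $(1-\beta)\pi_i\Lambda$ for each atom $i$, followed by a *free* part of length $\beta\Lambda$. Let $F$ be the union of the free parts and $\{|s|>U\}$.

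**The polynomial.** Choose $R$ so that every point within distance 1 of the ray $\{R'v:R'\ge R\}$ lies in $\mathcal C$. Let $f=t_i$ on the parts of atom $i$, and $f=Rv$ on $F$. Make $f$ continuous by linear interpolation over transition zones outside $F$, of total length at most $\kappa\Lambda$ in each period. Then $f$ is bounded and has Lipschitz constant $O(\sqrt K)$.

By Jackson's theorem, there are an integer $j$ with $\sqrt K\le j=O(\sqrt K)$ and a polynomial map $Q_0$ of degree at most $j$ such that $|Q_0-f|\le\nu/2$ on $[-2U,2U]$. Let

$$Q(s)=Q_0(s)+\frac\nu2\Big(\frac sU\Big)^{2j}v.$$

On $[-U,U]$ we have $|Q-f|\le\nu$. For $U\le|s|\le2U$, the point $Q(s)$ is within $\nu/2$ of the ray. For $|s|\ge2U$, the growth bound gives $|Q_0(s)|=O(|s/U|^j)$, so the second term is larger by a factor $\Omega(2^j)$. Hence, for large $K$, we have $Q(s)\in\mathcal C$ throughout $F$.

**The labels.** Let $u_0=\tau$ on $F$, let $u_0=p_*(Q)$ in the transition zones, and let $u_0=p_i$ on what remains of the parts of atom $i$. Then $u_0(s)\in I_{Q(s)}$ everywhere. By condition 3, $u_0$ has $O(\sqrt K)$ jumps.

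The density $\phi$ varies by a factor $1+o(1)$ over a period. So the set on which we put $p_i$ has Gaussian measure at least

$$(1-o(1))(1-\beta)\big((1-\beta)\pi_i-\kappa\big)\ge(1-\epsilon/2)\pi_i.$$

We will change $u_0$ only on $F$, so this proves (b).

**The correction.** Let $a(s)$ be one coordinate of $u_0(s)-\tau$. It is bounded by 1 and vanishes on $F$. Since $\sum_i\pi_ip_i=\tau$, its integral over a period is at most $\kappa\Lambda$ in absolute value.

Let $P$ have degree at most $K$, and put $G=P\phi$. On a period $J$, the function $G$ varies by at most $V_J=\int_J|G'|$. Comparing $G$ with its value at a point of $J$ where $|G|$ is least, we get

$$\Big|\int_JaG\Big|\le\kappa\int_J|G|+\Lambda V_J,\qquad\int_J|G|\le\frac1\beta\int_{J\cap F}|G|+\Lambda V_J.\tag{6}$$

Since $G'=(P'-sP)\phi$, Freud's inequality gives

$$\sum_J\Lambda V_J\le\Lambda(C_0\sqrt K+U)\int|G|\le C_1\kappa\int|G|,$$

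where $C_1=2U(C_0+U)$ does not depend on $\kappa$ or $K$.

Take $\kappa\le1/(2C_1)$. Summing the second inequality of (6) gives $\int|G|\le(2/\beta)\int_F|G|$. Summing the first then gives

$$\Big|\int aP\phi\Big|\le\frac{2(1+C_1)\kappa}\beta\int_F|P|\phi\le\frac\nu m\int_F|P|\phi,$$

where we fix $\kappa$ small enough for the last step.

Thus $P\mapsto\int aP\phi$ is a linear functional of norm $c\le\nu/m$ on the polynomials of degree at most $K$, viewed as a subspace of $L^1(F,\phi)$. By the Hahn–Banach theorem, it equals $P\mapsto\int_F\tilde aP\phi$ for a function $\tilde a$ with $|\tilde a|\le c$. The norm is attained at a nonzero polynomial $P_*$, and this forces $\tilde a=c\operatorname{sign}P_*$ almost everywhere on $F$. So we may take $\tilde a$ to be a step function with $O(K)$ jumps that vanishes outside $F$.

Subtract this correction from each of the first $m-1$ coordinates of $u_0$, and adjust the last coordinate so that the sum remains 1. The resulting function $u$ satisfies (a). On $F$ we have $\|u-\tau\|\le\nu$ and $Q\in\mathcal C$, so $u(s)\in I_{Q(s)}$ by condition 2. $\square$
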